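# THE PRICE OF IGNORING TIME ORDER IN ROBUST ESTIMATION FOR HIGH DIMENSIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Huber estimator of the mean of a time series does not change when the observations are shuffled. We determine what this invariance costs. For $p$-dimensional processes with $(1+\epsilon)$th moments and an arbitrary bound on the tail sums of the functional dependence measures, we find the minimax rate among all permutation-invariant estimators, and show that the Huber estimator attains it. It equals the rate for independent data if and only if the bound decays geometrically. With finite variances and decay $m^{-\alpha}$, it is $(p^{1/(1+2\alpha)}/n)^{1/2}$, whereas an estimator that uses the order attains $(\log p/n)^{1/2}$ for $p$ nearly as large as $n^{2\alpha}$. When $p$ is at most a small power of $n$, knowing only which of $K$ periods each observation comes from replaces $p$ by $p^{1/K}$. Even under geometric decay, ignoring the order has a price when the long-run variance is small, and we find that minimax rate too.

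**Key words and phrases:** Bernstein-type inequality, functional dependence measure, geometric moment contraction, heavy tailed data, Huber estimation, minimax rate, permutation invariance.

## 1. Introduction

Robust methods for high-dimensional time series are often methods for independent data, with a new analysis. Suppose we observe $\mathbf x_1,\dots,\mathbf x_n$ from a stationary process

$$\mathbf x_i=(\mathbf x_{i1},\dots,\mathbf x_{ip})^\top=\mathbf h(\varepsilon_i,\varepsilon_{i-1},\dots),\tag{1.1}$$

where the $\varepsilon_i$ are i.i.d., and we want to estimate $\mu=\mathbb E\mathbf x_i$ in the maximum norm. The $j$th component of the Huber estimator $\hat\mu^H$ (Huber (1964)) is any root of

$$\sum_{i=1}^n\varphi_\kappa(\mathbf x_{ij}-\theta)=0,\qquad \varphi_\kappa(x)=(x\wedge\kappa)\vee(-\kappa).\tag{1.2}$$

For independent data with $(1+\epsilon)$th moments, $0<\epsilon\le1$, the benchmark rate is $(\log p/n)^{\epsilon/(1+\epsilon)}$; see Catoni (2012), Devroye et al. (2016), and Sun, Zhou and Fan (2020).

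Zhang (2021) obtained this rate for (1.2) under a geometric moment contraction (GMC) condition, with $(\log n)^2\log p$ in place of $\log p$. With finite variances, Liu and Zhang (2021) removed the extra factor for linear processes. Xu et al. (2026) treated nonstationary processes, retaining the factor in the nonlinear case. All three papers assume geometric decay. Zhang (2021) motivates the assumption by the failure of exponential inequalities under polynomial decay. That failure rules out one method of proof, but does not say what an estimator can achieve.

Equation (1.2) never uses the time index. Call an estimator *order-blind* if it depends only on the multiset $\{\mathbf x_1,\dots,\mathbf x_n\}$ and, possibly, on independent randomization. This class includes M-estimators, trimmed and truncated means, depth-based estimators, and procedures that pool information across coordinates. We ask how well such estimators can do, and give three answers.

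1. For every dependence bound, the Huber estimator is minimax among order-blind estimators. Geometric decay is exactly the condition under which they attain the independent-data rate.
2. Under polynomial decay, $K$ coarse time labels replace $p$ by $p^{1/K}$ in the rate. A modification of (1.2) is optimal.
3. Under geometric decay and a bound on the long-run variance, no order-blind estimator improves on the better of the Huber estimator and the sample mean. An estimator that uses the order does.

We know of no earlier minimax theory for order-blind estimators of the mean of a time series. The closest work in spirit is Chen and Cherapanamjeri (2023), on the cost of affine equivariance for independent data. Gastwirth and Rubin (1975) study particular robust estimators under dependence, and Martin and Yohai (1986) distinguish patchy from isolated outliers. Our lower bounds exploit that distinction. Median-of-means estimators, which use the order, are analyzed under mixing by Lerasle and Oliveira (2011) and Lovas and Tukora (2026).

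Section 2 gives the deviation inequality behind the upper bounds. Section 3 treats means, and Section 4 treats covariance and precision matrices. The proofs are in the Supplementary Material below.

Throughout, $q=1+\epsilon\in(1,2]$ and $\gamma=\epsilon/(1+\epsilon)$. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, $[k]=\{1,\dots,k\}$, and $|\cdot|_\infty$ for the largest absolute entry. Unless stated otherwise, the positive constants $c,C$ depend only on $\epsilon$.

## 2. Bernstein-type Inequality under General Dependence

Following Wu (2005), let $\delta_{i,q,j}=\|\mathbf x_{ij}-\mathbf x_{ij,\{0\}}\|_q$, where $\mathbf x_{ij,\{0\}}$ is obtained by replacing $\varepsilon_0$ with an independent copy. A *profile* is a nonincreasing sequence $\Theta=(\Theta_m)_{m\ge1}$ in $[0,\infty)$. Let $\mathcal P_p(\Theta)$ consist of the processes (1.1) such that

$$\|\mathbf x_{ij}-\mu_j\|_q\le1,\qquad \sum_{i\ge m}\delta_{i,q,j}\le\Theta_m\qquad(m\ge1,\ j\in[p]).$$

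Other moment bounds follow by scaling. GMC with dependence-adjusted moment at most $D$, in the sense of Zhang (2021), gives the profile $\Theta_m=D\rho^m$.

Define

$$w_m=\frac{\Theta_m^q}{m^\epsilon},\qquad g(m)=1\vee\log\frac1{w_m},$$

and, for $L\ge1$,

$$N(L)=L\vee\max\{km:\ k,m\in\mathbb N,\ k\,g(m)\le L\},\tag{2.1}$$

with $\max\emptyset=0$. Roughly, the profile allows a run of $m$ consecutive outliers to occur with probability $e^{-g(m)}$. Then $N(L)$ counts the outliers that such runs can produce with probability $e^{-L}$.

**Theorem 1.** *Let $L\ge1$ and $N(L)\le N\le n$. If $(Y_i)\in\mathcal P_1(\Theta)$ has mean zero and $|Y_i|\le(n/N)^{1/q}$, then*

$$\mathbb P\left(\Big|\frac1n\sum_{i=1}^nY_i\Big|>C\Big(\frac Nn\Big)^\gamma\right)\le e^{-L}.$$

**Remark 1** (Sharpness)**.** For independent data $N(L)=L$, and we recover the bound given by Bernstein's inequality at this truncation level. Under GMC, $N(L)\asymp L$, so the factor $(\log n)^2$ found in Merlevède, Peligrad and Rio (2009) and Zhang (2021) does not appear. The constant $C$ does not depend on $\Theta$. By Theorem 3 and the proof of Theorem 2, the order of $N(L)$ cannot be reduced for any profile.

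## 3. Robust Estimation of Mean Vectors

### 3.1. The minimax rate without time order

**Theorem 2.** *Let $0<\eta\le1/2$, $N(\log(2p/\eta))\le N\le cn$, and $\kappa=(n/N)^{1/q}$. For every process in $\mathcal P_p(\Theta)$,*

$$\mathbb P\big(|\hat\mu^H-\mu|_\infty>C(N/n)^\gamma\big)\le\eta.$$

**Theorem 3.** *Let $p\ge3$ and $n\ge16$. For every profile $\Theta$ and every order-blind estimator $\hat\mu$, some process in $\mathcal P_p(\Theta)$ satisfies*

$$\mathbb P\left(|\hat\mu-\mu|_\infty\ge c\Big(1\wedge\frac{N(\log p)}n\Big)^\gamma\right)>10^{-7}.$$

Theorem 3 does not reduce to a one-dimensional bound. When $p$ is large, the other coordinates may reveal which observations were adjacent in time, and the construction has to prevent this.

We have not optimized the numerical constant. From now on, fix $0<\eta\le10^{-7}$ and allow constants to depend on it. Let $R_n(\mathcal P)$ be the infimum of the numbers $r$ such that some order-blind estimator has $\mathbb P(|\hat\mu-\mu|_\infty>r)\le\eta$ throughout $\mathcal P$.

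**Corollary 1.** *(i) If $p\ge3$ and $N(\log p)\le cn$, then, with constants free of $\Theta$,*

$$R_n(\mathcal P_p(\Theta))\asymp\Big(\frac{N(\log p)}n\Big)^\gamma.$$

*(ii) The following are equivalent.*

- *There is a constant $C_\Theta$ such that, for every $p\ge3$, $R_n(\mathcal P_p(\Theta))\le C_\Theta(\log p/n)^\gamma$ for all large $n$.*
- *$\Theta_m\le D\rho^m$ for all $m$, for some $D<\infty$ and $\rho\in(0,1)$.*

**Example 1.** Evaluating (2.1) gives the following orders, with constants that depend on the profile.

| $\Theta_m$ | $N(\log p)$ | Minimax order-blind rate for $\epsilon=1$ |
|---|---|---|
| $D\rho^m$ | $\log p$ | $(\log p/n)^{1/2}$ |
| $\exp(-m^\beta)$, $0<\beta<1$ | $(\log p)^{1/\beta}$ | $((\log p)^{1/\beta}/n)^{1/2}$ |
| $m^{-\alpha}$, $\alpha>0$ | $p^{1/(\epsilon+q\alpha)}$ | $(p^{1/(1+2\alpha)}/n)^{1/2}$ |

The first row removes the logarithmic loss in Theorems 2 and 3 of Zhang (2021). The losses in the other rows come from ignoring the order, as a standard blocking argument shows.

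**Proposition 1.** *Let $k=\lceil32\log(2p/\eta)\rceil$ and $b=\lfloor n/(2k)\rfloor\ge1$. Form $2k$ consecutive blocks of length $b$, and let $\hat\mu^M$ be the coordinatewise median of the means of the odd blocks. On $\mathcal P_p(\Theta)$, with probability at least $1-\eta$,*

$$|\hat\mu^M-\mu|_\infty\le Cb^{-\gamma}\big(v_b+\Theta_b\,p^{1/q}\big),$$

*where $v_b=\max_jb^{-1/q}\|\sum_{i\le b}(\mathbf x_{ij}-\mu_j)\|_q\le2(1+\Theta_1)$.*

**Remark 2.** If the order may be used, the first property in Corollary 1(ii) holds whenever $\Theta_m\to0$. For $\Theta_m=m^{-\alpha}$, the estimator $\hat\mu^M$ has the independent-data rate as long as $p\le(n/\log p)^{q\alpha}$. In that range, every order-blind estimator loses a power of $p$.

### 3.2. Partial knowledge of the order

Suppose $K$ divides $n$, and split $[n]$ into consecutive periods $I_1,\dots,I_K$ of equal length. Call an estimator *$K$-blind* if it uses only the multiset of observations in each period, and define $R_n^{(K)}$ accordingly. We estimate $\mu_j$ by any root of

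$$\min_{r\in[K]}\sum_{i\in I_r}\{\varphi_\kappa(\mathbf x_{ij}-\theta)\}_+-\min_{r\in[K]}\sum_{i\in I_r}\{\varphi_\kappa(\mathbf x_{ij}-\theta)\}_-=0,\tag{3.1}$$

where $y_\pm=(\pm y)\vee0$. The left side is continuous and nonincreasing in $\theta$. For $K=1$, this is (1.2).

**Theorem 4.** *Let $\Theta_m=m^{-\alpha}$ with $\alpha>0$, and put $\zeta=\epsilon+q\alpha$. With constants depending also on $K$ and $\alpha$, if $6^K\le p\le n^c$, then*

$$R_n^{(K)}(\mathcal P_p(\Theta))\asymp\Big(\frac{p^{1/(K\zeta)}}n\Big)^\gamma.$$

*The rate is attained by (3.1) for a suitable $\kappa\asymp(n/p^{1/(K\zeta)})^{1/q}$.*

**Remark 3.** One bit per observation, indicating the first or second half of the sample, already replaces $p$ by $\sqrt p$. The minima in (3.1) work because a short run can greatly increase a sum of nonnegative terms, but cannot greatly decrease it. Runs must therefore strike every period to mislead the estimator.

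### 3.3. The long-run variance

The bounds of Zhang (2021) involve the marginal variance and the dependence-adjusted moment. The central limit theorem involves only the long-run variance, which can be much smaller. For $q=2$, let $\mathcal P_p(\Theta,\nu)$ be the subclass of $\mathcal P_p(\Theta)$ in which $\sum_{l\in\mathbb Z}\operatorname{Cov}(\mathbf x_{0j},\mathbf x_{lj})\le\nu^2$ for every $j$.

**Theorem 5.** *Let $q=2$, $\Theta_m=\rho^m$ with $0<\rho<1$, and $\tau\ge1$. For all large $n$, uniformly over $3\le p\le n^\tau$ and $n^{-1/10}\le\nu\le1$,*

$$R_n(\mathcal P_p(\Theta,\nu))\asymp\min\left\{\sqrt{\frac{\log p}n},\ \nu\sqrt{\frac pn}\right\}.$$

*On the same class, $|\hat\mu^M-\mu|_\infty\le C\nu\sqrt{\log p/n}$ with probability at least $1-\eta$. The constants depend also on $\rho$ and $\tau$.*

**Remark 4.** The two terms in the minimum are attained by the Huber estimator and the sample mean. Once $p/\log p\ge\nu^{-2}$, the bound on the long-run variance does not improve the order-blind rate at all.

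## 4. Robust Estimation of Covariance and Precision Matrices

Let $\mathcal Q_p(\Theta)$ consist of the processes (1.1) with $\|\mathbf x_{ij}\|_{2q}\le1$ and $\sum_{i\ge m}\delta_{i,2q,j}\le\Theta_m$ for all $m\ge1$ and $j$. Zhang (2021) estimates $\Sigma=\operatorname{Cov}(\mathbf x_i)$ by $\hat\Sigma^H=(\hat\mu_{jk}^H-\hat\mu_j^H\hat\mu_k^H)_{j,k}$, where $\hat\mu^H_{jk}$ is the Huber estimator based on the products $\mathbf x_{ij}\mathbf x_{ik}$.

**Corollary 2.** *(i) Let $N=N(\log(4p^2/\eta))\le cn$, and use the parameter $2(n/N)^{1/q}$ in all the Huber equations. On $\mathcal Q_p(\Theta)$, $|\hat\Sigma^H-\Sigma|_\infty\le C(N/n)^\gamma$ with probability at least $1-\eta$.*

*(ii) The equivalence in Corollary 1(ii) also holds for order-blind estimation of $\Sigma$ over $\mathcal Q_p(\Theta)$.*

The thresholding and CLIME bounds in Zhang (2021) use the pilot estimator only through $|\hat\Sigma^H-\Sigma|_\infty$. Part (i) therefore supplies a pilot for these procedures under any profile.

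## Supplementary Material

### S1. Preliminary lemmas

**Lemma 1.** *For $a\ge0$ and $L\ge1$, $N(L+a)\le C_aN(L)$, where $C_a$ depends only on $a$ and $\epsilon$.*

*Proof.* Suppose $kg(m)\le L+a$, so that $k\le(1+a)L$. Put $d=\lceil e^{a/\epsilon}\rceil$. If $m<d$, then $km\le C_aL$. Otherwise $m'=\lfloor m/d\rfloor\ge m/(2d)$ satisfies $g(m')\le1\vee(g(m)-a)$. Thus either $kg(m')\le L$, or $g(m')=1$ and $\lfloor L\rfloor m'\le N(L)$. In both cases $km\le C_aN(L)$. ∎

For a scalar process, let $Y_{i,m}=\mathbb E(Y_i\mid\varepsilon_{i-m+1},\dots,\varepsilon_i)$ and $Y_{i,\infty}=Y_i$. The next lemma is the usual $m$-dependent approximation, as in Liu, Xiao and Wu (2013).

**Lemma 2.** *If $(Y_i)\in\mathcal P_1(\Theta)$, $I$ is an interval, and $1\le m\le m'\le\infty$ with $m$ finite, then*

$$\mathbb E\Big|\sum_{i\in I}(Y_{i,m'}-Y_{i,m})\Big|^q\le2|I|\Theta_m^q,\qquad \mathbb E\Big|\sum_{i\in I}(Y_{i,m'}-\mathbb EY_i)\Big|^q\le2|I|(1+\Theta_1)^q.$$

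*Proof.* For fixed $l$, the variables $d_i=Y_{i,l+1}-Y_{i,l}$ are martingale differences in reversed time, and $\|d_i\|_q\le\delta_{l,q}$ by Jensen's inequality. The inequality of von Bahr and Esseen (1965) gives $\mathbb E|\sum d_i|^q\le2\sum\mathbb E|d_i|^q$. Sum the norms over $m\le l<m'$. For the second bound, take $m=1$ and add the i.i.d. variables $Y_{i,1}-\mathbb EY_i$. ∎

### S2. Proof of Theorem 1

Put $Z_i=(N/n)^{1/q}Y_i$. Then $|Z_i|\le1$ and $\mathbb E|Z_i|^q\le N/n$. We split $\sum Z_i$ into four parts, and show that each exceeds $CN$ in absolute value with probability at most $e^{-L}/4$.

Let $m_0\le m_1$ be the smallest elements of $\{1,2,4,\dots\}$ with $w_{m_0}\le e^{-1}$ and $w_{m_1}\le e^{-L}$, respectively. Either $m_0=1$ or $g(m_0/2)=1$, so $m_0L\le4N$. Let $\mathcal M$ be the set of powers of two in $[m_0,m_1)$. For $m\in\mathcal M$, we have $w_m=e^{-g(m)}$ and $g(m)<L$. Taking $k=\lfloor L/g(m)\rfloor$ in (2.1) gives

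$$m\le N,\qquad mL\le2Ng(m).\tag{S.1}$$

In particular $m_1\le4N$. Also $w_{2m}\le2^{-\epsilon}w_m$, so any fixed positive power of $w_m$ has a bounded sum over $\mathcal M$.

*Short range.* The $Z_{i,m_0}$ are independent along residue classes modulo $m_0$, and $\mathbb EZ_{i,m_0}^2\le N/n$. Take $\lambda=L/(4N)\le1/m_0$. Hölder's inequality and $e^x\le1+x+x^2$, for $x\le1$, give

$$\mathbb E\exp\Big(\pm\lambda\sum_iZ_{i,m_0}\Big)\le e^{\lambda^2m_0N}\le e^{L/4}.$$

Markov's inequality handles this part.

*Long range.* By Lemma 2,

$$\mathbb E\Big|\sum_i(Z_i-Z_{i,m_1})\Big|^q\le2Nm_1^\epsilon e^{-L}\le8N^qe^{-L},$$

and Markov's inequality applies again.

For $m\in\mathcal M$, consider the dyadic intervals $I=(rm,(r+1)m]$ that meet $[n]$. There are at most $2n/m$ of them. Put

$$D_I=\sum_{i\in I\cap[n]}(Z_{i,2m}-Z_{i,m}).$$

What remains of $\sum Z_i$ is the sum of all the $D_I$. Each $D_I$ is centered, depends only on the innovations in $I^*=((r-2)m,(r+1)m]$, and satisfies $\mathbb E|D_I|^q\le2m^qw_mN/n$.

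Let $u_m=w_m^{1/(2q)}$. Call $I$ *bad* if $|D_I|>u_mm$, and *good* otherwise. Put $H_I=D_I\mathbf 1\{I\text{ good}\}/(u_mm)$. The moment bound and $\mathbb ED_I=0$ imply

$$\max\{\mathbb P(I\text{ bad}),\ |\mathbb EH_I|,\ \mathbb EH_I^2\}\le\pi_m:=2w_m^{1/2}N/n.$$

*Good intervals.* For $|x|\le1$ and $t\ge0$, we have $e^{tx}\le1+tx+x^2(e^t-1-t)$. Hence $\mathbb Ee^{\pm tH_I}\le\exp(\pi_me^t)$. The $H_I$ with $|I|=m$ split into three families of independent variables. With $t=g(m)/2$, Hölder's inequality yields

$$\mathbb E\exp\Big(\pm\frac{g(m)}6\sum_{|I|=m}H_I\Big)\le\exp\Big(\frac{4N}{3m}\Big).$$

By (S.1), for $x\ge16$,

$$\mathbb P\Big(\Big|\sum_{|I|=m}H_I\Big|>\frac{xN}m\Big)\le2\exp\Big(-\frac{xNg(m)}{12m}\Big)\le2e^{-xL/24}.$$

Take $x=C_0u_m^{-1/2}$. For large $C_0$, these probabilities sum over $\mathcal M$ to at most $e^{-L}/4$. Outside these events, the good intervals contribute at most $C_0N\sum_mu_m^{1/2}\le CN$.

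*Bad intervals.* Let $J$ be a maximal bad interval. The sum $\sum_{I\subseteq J}D_I$ telescopes, and has absolute value at most $2|J|$. Its good terms total at most $|J|\sum_mu_m$, so its bad terms sum to at most $C|J|$ in absolute value. It therefore suffices to bound the length of the union of the bad intervals.

We use Vitali's covering argument. Scan the bad intervals in order of decreasing length, and keep $I$ if $I^*$ is disjoint from $J^*$ for every $J$ already kept. If $V$ is the total length kept, the union has length at most $9V$.

Take $\lambda=L/(8N)$, so that $e^{\lambda m}\le w_m^{-1/4}$ by (S.1). Expanding the product over the kept intervals gives

$$e^{\lambda V}\le\sum_{\mathcal F}\prod_{I\in\mathcal F}(e^{\lambda|I|}-1)\mathbf 1\{I\text{ bad}\},$$

where $\mathcal F$ ranges over all families whose sets $I^*$ are disjoint. Within a family the factors are independent. Thus

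$$\log\mathbb Ee^{\lambda V}\le\sum_{m\in\mathcal M}\frac{2n}m\,\lambda me^{\lambda m}\pi_m\le\frac L2\sum_{m\in\mathcal M}w_m^{1/4}\le CL.$$

Markov's inequality completes the proof. ∎

### S3. Proofs of Theorem 2 and Proposition 1

*Theorem 2.* Fix $j$ and assume $\mu_j=0$. Note that $\kappa^{-\epsilon}=(N/n)^\gamma$. Let $d=C_1\kappa^{-\epsilon}$, which is at most one if $c$ is small, and put $Y_i=\varphi_\kappa(\mathbf x_{ij}-d)$. Since $|\varphi_\kappa(y)-y|\le|y|^q\kappa^{-\epsilon}$,

$$\mathbb EY_i\le-d+4\kappa^{-\epsilon}.\tag{S.2}$$

The function $\varphi_\kappa$ is 1-Lipschitz, so Theorem 1 applies to $(Y_i-\mathbb EY_i)/2$ with $L=\log(2p/\eta)$. For large $C_1$, it gives $\sum Y_i<0$ with probability at least $1-\eta/(2p)$. On that event every root of (1.2) is below $d$. Repeat at $-d$, and take a union bound. ∎

*Proposition 1.* Fix a coordinate. Let $T_r$ be the centered sum over the $r$th odd block, and let $T_r'$ be the same sum formed from the approximations $Y_{i,b}$. The $T_r'$ are independent, and Lemma 2 gives $\|T_r'\|_q\le s:=b^{1/q}(v_b+2\Theta_b)$. By Hoeffding's inequality, the probability that $|T_r'|>8s$ for at least $k/4$ indices is at most $e^{-k/32}\le\eta/(2p)$.

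Let $t=\Theta_b(16bp/\eta)^{1/q}$. By Lemma 2 and Markov's inequality, the probability that $|T_r-T_r'|>t$ for at least $k/4$ indices is at most $\eta/(2p)$. Outside these two events, the median has error at most $(8s+t)/b$. ∎

### S4. Proof of Theorem 3

*Parameters.* We choose positive integers $k,m,A$ with

$$A\ge2,\qquad A^k\le p,\qquad m=1\ \text{ or }\ A\ge\frac1{2w_m}.\tag{S.3}$$

These conditions hold for $(k,m,A)=(\lfloor\log_2p\rfloor,1,2)$. They also hold for $(k,m,\lfloor e^{g(m)}\rfloor)$ whenever $kg(m)\le\log p$. They persist when $k$ or $m$ decreases. We can therefore arrange that $c\{n\wedge N(\log p)\}\le km\le n/16$.

*Construction.* The processes are indexed by $s\in[A]^k$ and $\lambda\in[0,1]^k$. The innovation $\varepsilon_i=(G_i,B_i,F_i,U_i,V_i)$ has independent components:

- $G_i$ and $B_i$ take values in $\{0,\dots,k\}$, with $\mathbb P(G_i=r)=m/n$ and $\mathbb P(B_i=r)=1/n$ for $r\in[k]$;
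- $F_i$ is uniform on $[A]$;
- $U_i$ and $V_i$ are uniform on $[0,1]$.

Say that $t$ *controls* $i$ if $G_i=0$ and $t$ is the latest time in $(i-m,i]$ with $B_t\ne0$. Define the label

$$Z_i=\begin{cases}(r,s_r)&\text{if }G_i=r\ge1\text{ and }V_i\le\lambda_r,\\(B_t,F_t)&\text{if }t\text{ controls }i\text{ and }V_i\le U_t,\\0&\text{otherwise.}\end{cases}$$

The first case produces scattered labels, and the second produces labels in runs. Index $A^k$ of the coordinates by $v\in[A]^k$, set the others to zero, and let

$$\mathbf x_{iv}=M\,\mathbf 1\{Z_i=(r,v_r)\text{ for some }r\},\qquad M=\frac18\Big(\frac n{km}\Big)^{1/q}.$$

*Membership in the class.* Since $\mathbb P(\mathbf x_{iv}\ne0)\le2km/n$, we have $\|\mathbf x_{iv}\|_q\le1/4$. The dependence measures vanish at lags $l\ge m$.

Let $1\le l<m$, and suppose that replacing $\varepsilon_{i-l}$ changes $\mathbf x_{iv}$. Then $B_{i-l}\ne0$ in one of the two versions. Moreover, in one of them some $t\in(i-m,i]$ has $B_t\ne0$ and $F_t=v_{B_t}$. Separating the cases $t=i-l$ and $t\ne i-l$, the probability of a change is at most

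$$\frac{2k}{nA}+\frac{2k}n\cdot\frac{mk}{nA}\le\frac{4k}{nA}.$$

For $m>1$, (S.3) now gives

$$\sum_{l\ge1}\delta_{l,q,v}\le mM\Big(\frac{4k}{nA}\Big)^{1/q}=\frac18\Big(\frac{4m^\epsilon}A\Big)^{1/q}\le\Theta_m.\tag{S.4}$$

As $\Theta$ is nonincreasing, the process is in $\mathcal P_p(\Theta)$.

*Reduction to testing.* We follow the method of Assouad (1983). Up to a term that does not depend on $v$, the mean $\mu_v$ equals $(Mm/n)\sum_r\lambda_r\mathbf 1\{v_r=s_r\}$. If $\hat s$ maximizes $\hat\mu_v$ over $[A]^k$, then

$$2|\hat\mu-\mu|_\infty\ge\mu_s-\mu_{\hat s}=\frac18\Big(\frac{km}n\Big)^\gamma\cdot\frac1k\sum_{r=1}^k\lambda_r\mathbf 1\{\hat s_r\ne s_r\}.\tag{S.5}$$

Give $(s,\lambda)$ the uniform prior, and condition on any randomization. Each observation is a fixed function of its label, so $\hat s$ depends only on how often each label occurs.

Fix $r$, and let $\mathcal I=\{i\in[n]:G_i=r\}$. Let $E$ be the event that

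- exactly one $t\in(1-m,n]$ has $B_t=r$;
- the set $\mathcal J$ of times in $[n]$ controlled by this $t$ has $|\mathcal J|\ge m/2$;
- $m\le|\mathcal I|\le4m$.

With probability

$$\frac{n-m+1}n\Big(1-\frac kn\Big)^{m-1}\Big(1-\frac1n\Big)^{n-1}\ge0.32,$$

there is exactly one such $t$, it lies in $[n-m+1]$, and $B_{t+1}=\dots=B_{t+m-1}=0$. Given this, Markov's inequality gives $\mathbb P(|\mathcal J|<m/2)\le1/8$. A binomial distribution with integer mean has that mean as a median, so $\mathbb P(m\le|\mathcal I|\le4m)\ge1/2-1/4$. Hence $\mathbb P(E)\ge0.04$.

On $E$, condition on all variables except $s_r,\lambda_r,F_t,U_t$ and $(V_i)_{i\in\mathcal I\cup\mathcal J}$. Put

$$T=\#\{i\in\mathcal I:V_i\le\lambda_r\},\qquad T'=\#\{i\in\mathcal J:V_i\le U_t\}.$$

The label counts are now a function of the unordered pair $\{(s_r,T),(F_t,T')\}$. The four variables in it are independent. By symmetry of ranks, $T$ is uniform on $\{0,\dots,|\mathcal I|\}$ and $T'$ is uniform on $\{0,\dots,|\mathcal J|\}$. Note that $|\mathcal J|\le m\le|\mathcal I|$.

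The event $\{T\le|\mathcal J|,\ F_t\ne s_r\}$ has conditional probability at least $1/16$. Given it, $(s_r,T)$ and $(F_t,T')$ are exchangeable, so $\hat s_r\ne s_r$ with probability at least $1/2$. Therefore $\mathbb P(\hat s_r\ne s_r)\ge\beta:=1/800$.

Because $\lambda_r$ is uniform, $\mathbb E[\lambda_r\mathbf 1\{\hat s_r\ne s_r\}]\ge\beta^2/2$. The average in (S.5) lies in $[0,1]$, so it is at least $\beta^2/4$ with probability at least $\beta^2/4>10^{-7}$. The same then holds for some fixed $(s,\lambda)$. ∎

### S5. Proofs of the corollaries

*Corollary 1.* Part (i) follows from Theorems 2 and 3 and Lemma 1.

If $\Theta_m\le D\rho^m$, then $g(m)\ge c_\Theta m$, and so $N(L)\le C_\Theta L$. Conversely, the independent-data rate and Theorem 3 imply $N(\log p)\le C_\Theta\log p$ for all $p\ge3$. If $\Theta_m>0$, taking $p=\lceil e^{g(m)}\rceil$ gives $m\le2C_\Theta g(m)$. Hence $\Theta_m^q\le m^\epsilon e^{-m/(2C_\Theta)}$ for $m>2C_\Theta$. ∎

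*Corollary 2.* By Hölder's inequality, the processes $\mathbf x_{ij}/2$ and $\mathbf x_{ij}\mathbf x_{ik}/2$ belong to $\mathcal P_1(\Theta)$. There are at most $2p^2$ of them, and $|\mu_j|\le1$. Theorem 2 gives (i), and with it the sufficiency of geometric decay in (ii).

For necessity, take the processes of S4 for the profile $\Theta'_m=\Theta_m^2/m$. Set $\tilde{\mathbf x}_{iv}=\xi_i\sqrt{\mathbf x_{iv}}$, with independent random signs $\xi_i$. As $\mathbf x_{iv}\in\{0,M\}$, the order-$2q$ dependence measure of $\tilde{\mathbf x}$ at lag $l\ge1$ is $\delta_{l,q,v}^{1/2}$. These measures vanish for $l\ge m$. By (S.4) and the Cauchy–Schwarz inequality, they sum to at most $(m\Theta_m')^{1/2}=\Theta_m$.

Thus $\tilde{\mathbf x}\in\mathcal Q_p(\Theta)$, and its covariance matrix has diagonal $\mu$. An order-blind covariance estimator therefore yields a randomized order-blind estimator of $\mu$. By the preceding proof, the independent-data rate forces $\Theta'$, and hence $\Theta$, to decay geometrically. ∎

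### S6. A lower bound for cluster processes

A *cluster type* is a finite string of nonzero numbers. At each time, an independent Poisson number of clusters of each type is born; the mean of this number is the *rate* of the type. A cluster $(y_0,\dots,y_{l-1})$ born at time $t$ contributes $y_u$ at time $t+u$. The *cluster process* is the sum of all contributions, and has the form (1.1).

Its *table* records, for each period and each value, how many entries with that value occur in the clusters born in that period.

**Lemma 3.** *Let $P$ and $Q$ be cluster processes with means satisfying $\mu_Q-\mu_P\ge d>0$, lengths at most $\ell\le n$, and total rates at most $\Lambda/n$, where $\Lambda\ge1$. Let $p\ge2$. Suppose the laws $\bar P,\bar Q$ of their tables satisfy $\bar Q\ge Q_0$ and $\bar P\ge Q_0/p$, for a measure $Q_0$ of mass $\beta$.*

*Consider the $p$ processes with independent coordinates in which coordinate $s$ follows $Q$ and the others follow $P$. For every $K$-blind estimator, one of them satisfies*

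$$\mathbb P(|\hat\mu-\mu|_\infty\ge d/2)\ge\frac{\beta^2}{11}-\frac{(K+3)\ell(p\Lambda)^2}n.$$

*Proof.* Let $s$ be uniform on $[p]$. An estimate with error below $d/2$ identifies $s$ as its largest coordinate.

The expected number of overlapping pairs among the clusters born in $(1-\ell,n]$, over all coordinates, is at most $2\ell(p\Lambda)^2/n$. The expected number of clusters crossing an endpoint of a period is at most $(K+1)\ell p\Lambda/n$. If neither occurs, each observation has at most one nonzero entry, and the $p$ tables determine the multiset in each period. It thus suffices to show that any function of the tables misidentifies $s$ with probability at least $\beta^2/11$.

Write $\bar Q$ and $\bar P$ as mixtures in which the component $Q_0/\beta$ has weights $\beta$ and $\beta/p$, respectively. Mark the coordinates drawn from that component. The marked set consists of $s$ and exactly one other coordinate with probability

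$$\beta(p-1)\frac\beta p\Big(1-\frac\beta p\Big)^{p-2}\ge\frac{\beta^2}{2e}.$$

Given this event and the marked pair, the tables are independent of which member of the pair is $s$. The error probability is therefore at least $\beta^2/(4e)$. ∎

### S7. Proof of Theorem 4

*Lower bound.* Put $m=\lfloor p^{1/(K\zeta)}\rfloor$, $\vartheta=ep^{-1/K}\le1/2$, $\ell=2Km$, and $M=c_1(n/m)^{1/q}$.

Under $Q$, singletons $(M)$ are born at rate $Km/n$. Under $P$, strings $(M,\dots,M)$ are born at rate $K\vartheta/n$ with independent Poisson$(m)$ lengths, and those of length zero or greater than $\ell$ are discarded.

In both cases the process divided by $M$ has a Poisson marginal with mean at most $Km/n$. The moment condition therefore holds for small $c_1$. The process $Q$ is i.i.d. The dependence measures of $P$ vanish from lag $\ell$ on. Since $\vartheta\le em^{-\zeta}$, for small $c_1$ their sum is at most

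$$\ell M(2K\vartheta/n)^{1/q}\le Cc_1m^{-\alpha}\le\Theta_\ell.$$

Also $\mu_Q-\mu_P\ge KmM/(2n)\asymp(m/n)^\gamma$.

The table of $Q$ consists of $K$ independent Poisson$(m)$ counts. Let $Q_0$ be the restriction of its law to tables with all counts at most $\ell$. This has mass at least $1/2$. Under $P$, there is exactly one birth in each period, before discarding, with probability $(\vartheta e^{-\vartheta})^K\ge1/p$. Hence $\bar P\ge Q_0/p$. Apply Lemma 3 with $\Lambda=Km$; its last term is small when $p\le n^c$ and $c$ is small.

*Upper bound.* Put $n_1=n/K$, $\eta'=\eta/(16p)$, $L=1+K^{-1}\log(1/\eta')$, and

$$N=N(L)\vee\log(K/\eta')\asymp p^{1/(K\zeta)},\qquad\kappa=(n_1/N)^{1/q}.$$

For small $c$, $N\le\sqrt{n_1}$. Fix $j$ and $\theta$ with $|\theta-\mu_j|\le1$. Let $Y_i$ be either of $\{\varphi_\kappa(\mathbf x_{ij}-\theta)\}_\pm$, and put $S_r=\sum_{i\in I_r}(Y_i-\mathbb EY_i)$. We claim that

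$$\mathbb P\big(|\min_rS_r|>C\kappa N\big)\le3\eta'.\tag{S.6}$$

Let $h=\lceil\kappa\rceil$. Form $S'_r$ from $S_r$ by omitting the first $h$ terms and replacing $Y_i$ with $Y_{i,h}$. The $S'_r$ are independent. Since $\kappa N\ge n_1^{1/q}$, Lemma 2 gives

$$\mathbb P\big(\max_r|S_r-S_r'|>\kappa N\big)\le C(h^{-q\alpha}+h/n_1)\le\eta'\wedge e^{-L}.$$

The last step holds for small $c$, because the middle expression is bounded by a constant times a fixed negative power of $n$.

Theorem 1 now gives $\mathbb P(S'_r>C\kappa N)\le2e^{-L}$. By independence, $\mathbb P(\min_rS_r'>C\kappa N)\le\eta'$.

For the lower tail we use nonnegativity, in the spirit of Maurer (2003). Cut $S'_r$ into blocks of length $h$, the last possibly shorter. Because $Y_{i,h}\ge0$ and $\mathbb EY_i\le2$, each centered block sum $T$ satisfies $-T\le2h$. By Lemma 2, $\mathbb E|T|^q\le Ch$. Alternate blocks are independent, and $e^x\le1+x+|x|^q$ for $x\le1$. The Cauchy–Schwarz inequality gives

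$$\mathbb Ee^{-S_r'/(4h)}\le\exp(Cn_1h^{-q})\le e^{CN}.$$

Hence $\mathbb P(S'_r<-C'\kappa N)\le e^{-N}\le\eta'/K$, which proves (S.6).

Apply (S.6) to both signs at $\theta=\mu_j\pm C_1\kappa^{-\epsilon}$. Since $\kappa N=n_1\kappa^{-\epsilon}$, (S.2) and its mirror image show that, for large $C_1$, the left side of (3.1) is negative at the upper point and positive at the lower one. A union bound over $j$ gives error at most $C_1(N/n_1)^\gamma$ with probability at least $1-12p\eta'\ge1-\eta$. ∎

### S8. Proof of Theorem 5

*Upper bounds.* For a coordinate process $(Y_i)$ and $l\ge1$, the variable $Y_{l,l}$ is independent of $Y_0$. Hence $|\operatorname{Cov}(Y_0,Y_l)|\le\|Y_l-Y_{l,l}\|_2\le\rho^l$, and $\operatorname{Var}(\sum_{i\le b}Y_i)\le b\nu^2+C$ for every $b$. Chebyshev's inequality gives the rate $\nu\sqrt{p/n}$ for the sample mean. Theorem 2 gives $\sqrt{\log p/n}$ for $\hat\mu^H$, and Proposition 1 gives the claim for $\hat\mu^M$.

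*Lower bound.* Replacing $p$ by $p\wedge\lfloor n^{1/4}\rfloor$ changes the claimed rate only by a constant factor. We may therefore assume $p\le n^{1/4}$. Put

$$m=\Big\lceil\frac{\log p}{4\log(1/\rho)}\Big\rceil,\qquad\sigma=c_1\min\{1,\nu\sqrt{p/m}\},\qquad M=\sigma\sqrt{n/m}.$$

Let $J$ be the smallest positive integer with $2^{-J}\le\nu^2$. For $0\le l\le J$, set

$$a_l=M(-1/2)^l,\qquad z_l=m(-2)^l,\qquad\lambda_l=14m\,2^{l+\min(l,J-l)/2}.$$

For $l<J$, type $l$ is the string $(a_l,a_{l+1},a_{l+1})$, whose sum is zero. Type $J$ is the singleton $(a_J)$. The two processes are as follows.

- Under $P$, type $l$ has rate $\lambda_l/n$, and a run of $m$ copies of $a_0$ has rate $1/(pn)$.
- Under $Q$, type $l$ has rate $(\lambda_l+z_l)/n$, and there are no runs.

Both processes lie in the class when $c_1$ is small. Indeed, $\lambda_la_l^2/n\le14\sigma^22^{-l/2}$, so the standard deviation and the dependence measures at lags 1 and 2 are at most $C\sigma$. The measures at lags $3,4,\dots$ come only from runs. They vanish from lag $m$ on, and sum to at most $\sigma\sqrt{2m/p}\le C\sigma\rho^m$.

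The long-run variance is the sum over types of the rate times the squared cluster sum. It is at most $28\sigma^22^{-J}+\sigma^2m/p\le29c_1^2\nu^2$. Finally, $z_Ja_J=mM$, so

$$\mu_Q-\mu_P=\Big(1-\frac1p\Big)\frac{mM}n\asymp\min\Big\{\sqrt{\frac{\log p}n},\ \nu\sqrt{\frac pn}\Big\}.$$

Write a table as the vector of counts of $a_0,\dots,a_J$, with unit vectors $e_0,\dots,e_J$. A cluster of type $l$ contributes $f_l=e_l+2e_{l+1}$ if $l<J$, and $f_J=e_J$. A run contributes

$$me_0=\sum_{l=0}^Jz_lf_l,\tag{S.7}$$

since the sum telescopes. Thus one run has the same effect on the table as changing the number of clusters of type $l$ by $z_l$, for every $l$.

For an integer $z$ with $|z|<\lambda$,

$$d_{TV}\big(z+\operatorname{Poi}(\lambda),\operatorname{Poi}(\lambda+z)\big)\le|z|/\lambda.\tag{S.8}$$

To see this for $z\ge0$, let $W=z+\operatorname{Poi}(\lambda)$. Then

$$\mathbb E[(\lambda+z)f(W+1)-Wf(W)]=z\,\mathbb E[f(W+1)-f(W)].$$

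The solution $f$ of the $\operatorname{Poi}(\lambda+z)$ Stein equation for an indicator has increments bounded by $1/(\lambda+z)$ in absolute value (Barbour, Holst and Janson (1992), Lemma 1.1.1). For $z<0$, shift both laws by $|z|$ and apply the same bound.

We have $\sum_l|z_l|/\lambda_l\le1/2$. By (S.7) and (S.8), the table of $P$, given exactly one run, is therefore within total variation distance $1/2$ of the table of $Q$. Exactly one run occurs with probability at least $1/(2p)$. Let $Q_0$ be half the common part of these two laws. Then $Q_0$ has mass at least $1/4$, $\bar Q\ge Q_0$, and $\bar P\ge Q_0/p$.

Apply Lemma 3 with $K=1$, $\ell=m\vee3$, and $\Lambda\le Cm\nu^{-2}$. Its last term is $O(n^{-1/10}\log^3n)$, and the lower bound follows. ∎
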